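# A Superpolynomial Lower Bound for Learning Regular Patterns from Examples with Unreadable Letters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain, Reischuk, Stephan and Zeugmann learn the erasing regular patterns $x_0\alpha_1x_1\dots\alpha_mx_m$, with terminal blocks $\alpha_i$ of a fixed length $c$, exactly from polynomially many random examples. We show that this cannot be achieved if each letter of each example is independently unreadable with probability $\varepsilon$. For every alphabet with at least two letters, every $c$ and every fixed $\varepsilon\in(0,1)$, any exact learner needs $m^{\Omega(\log\log m)}$ examples in the worst case, whatever its running time. The bound stays superpolynomial for $\varepsilon=m^{-o(1)}$.

For $c=1$ and fixed $\varepsilon$, the lower bound extends to learning with small constant error under the uniform distribution on strings of a suitable length, while $\exp((\log m)^{O(1)})$ examples suffice for exact learning with known parameters. If blocks may have different lengths up to $c$, then for fixed $\varepsilon$ the patterns with at most $2^c$ blocks need $\exp(\exp(\Omega(\sqrt c)))$ examples.

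## 1 Introduction

A *pattern*, in the sense of Angluin [1], is a string of terminals and variables. Shinohara [14] studied the *regular* patterns, in which no variable is repeated, and permitted empty substitutions. The pattern $x_0\alpha_1x_1\dots\alpha_mx_m$ then generates the strings that contain the *blocks* $\alpha_1,\dots,\alpha_m$ in this order and without overlap. Let $\mathrm{REGPAT}_c$ be the class of such languages with all blocks of length $c$.

Case *et al.* [7] learn $\mathrm{REGPAT}_c$ exactly from a number of examples polynomial in $m$ and exponential in $c$. They assume that examples of equal length are equally likely and that long examples are not too rare. For $c=1$ the languages are known as principal shuffle ideals. Angluin *et al.* [2] learn these from statistical queries under the uniform distribution, and Chen [8] treats further distributions. By Kearns [11], such learners tolerate random errors in the *labels*. The hardness results in [2] are computational and concern unrestricted distributions.

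One motivation given in [7] is molecular biology, where errors occur in the *strings*. We ask whether the polynomial bound survives a mild form of such attribute noise (cf. [5, 13]). Each letter is independently replaced by "?" with probability $\varepsilon$. Lengths, positions and labels remain correct.

It does not survive. For every $c$ and every alphabet with at least two letters, the number of examples needed for exact learning is at least
$$m^{\frac1{80}\log\frac{\log m}{\log(2/\varepsilon)}-O(1)}.$$
This holds for text, pause-free text and informant, under the most basic distributions admitted in [7] (Theorem 1).

We add three results, described here for fixed $\varepsilon\in(0,1)$.

- For $c=1$, even learning with a small constant error under the uniform distribution on a suitable length needs $m^{\Omega(\log\log m)}$ examples (Theorem 2). Thus the learner of [2] cannot be made robust either.
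- For blocks of unequal lengths at most $c$, no bound quasipolynomial in $m|\Sigma|^c$ is possible for exact learning (Theorem 3).
- For $c=1$ and known parameters, quasipolynomially many examples suffice (Theorem 4).

The closest earlier results concern trace reconstruction, where a string must be recovered from random subsequences. For that problem an $n^{\Omega(\log\log n)}$ lower bound was recently proved in [12], and Burudgunte, Valiant and Wang [6] proved a quasipolynomial upper bound. Theorem 1 has the same shape as the bound of [12], but we know of no reduction between the two problems and do not use that result. The growth in Theorem 3 cannot occur for traces at a fixed deletion rate, by [6]. Theorem 4 adapts the strategy of [6].

For the lower bounds we represent each block by an operator on a Hilbert space. Unreadable letters make this operator lose norm in proportion to how far it moves a vector. This lets us turn two similar patterns into two longer ones whose distance is roughly squared. The cancellation uses a pigeonhole argument in the style of Bloch and Pólya [3]. Recursive amplification of this general kind appears in Dudík and Schulman [10].

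Section 3 proves the main result, Section 4 the two further lower bounds, and Section 5 the upper bound.

## 2 Preliminaries

Let $\Sigma\supseteq\{0,1\}$ be a fixed alphabet of size $q$. We write $\log$ for the binary logarithm. For $X\subseteq\Sigma^*$ put $\mu(X)=\sum_{\sigma\in X}q^{-|\sigma|}$.

**Definition 1.** A *chain* is a sequence $w=(\alpha_1,\dots,\alpha_m)$ of nonempty strings, its blocks. Its language and its *weight* are
$$L_w=\Sigma^*\alpha_1\Sigma^*\cdots\alpha_m\Sigma^*,\qquad \mathrm{wt}(w)=\sum_i2|\alpha_i|q^{|\alpha_i|}.$$
Two distinct chains with the same sequence of block lengths are *twins*.

Chains are concatenated as sequences. Twins have different languages, because their shortest members differ.

Let $T_w$ be the length of the shortest prefix in $L_w$ of an infinite uniformly random sequence. It is a sum of independent waiting times, one for each block. For $|\alpha|=c$,
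$$\Pr(T_\alpha>t)\le(1-q^{-c})^{\lfloor t/c\rfloor}.\tag{1}$$
Hence $\mathbb E\,T_w\le\mathrm{wt}(w)/2$.

**Definition 2.** Fix an increasing $\{2,3,\dots\}$-valued polynomial $pol$ with $\sum_n1/pol(n)\le1$. There are three sources of independent examples for a language $L$.

(a) The *text* yields each $\sigma\in L$ with probability $q^{-|\sigma|}/pol(|\sigma|)$, and otherwise a pause.

(b) The *pause-free text* is the text conditioned on not yielding a pause.

(c) The *informant* yields $(\sigma,L(\sigma))$, for $\sigma\in\Sigma^*$, with probability proportional to $q^{-|\sigma|}/pol(|\sigma|)$.

For $\varepsilon\in(0,1)$, a source is *$\varepsilon$-masked* if each letter is then independently replaced by "?" with probability $\varepsilon$.

The unmasked sources satisfy the assumptions of [7]. A learner *learns a class from $s$ examples* if, for each target, with probability at least $2/3$ it stops after at most $s$ examples and identifies the target language. It may know all parameters and use unlimited time. Our lower bounds also hold when letters are resampled uniformly with probability $\varepsilon$, since a learner can fill in each "?" at random.

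Put $\Gamma=\Sigma\cup\{?\}$, $\nu(?)=\varepsilon$ and $\nu(a)=(1-\varepsilon)/q$ for $a\in\Sigma$. Extend $\nu$ multiplicatively to $\Gamma^*$. The following is a version of the noisy distance of [5].

**Definition 3.** Let $\sigma\in\Sigma^n$ be uniform and let $y$ be its masked version. Set
$$\mathrm{dist}_n(u,v)=\sum_{y\in\Gamma^n}\nu(y)\,\bigl|\Pr(\sigma\in L_u\mid y)-\Pr(\sigma\in L_v\mid y)\bigr|$$
and $\mathrm{dist}(u,v)=\sup_n\mathrm{dist}_n(u,v)$.

Thus $\mathrm{dist}_n$ is the total variation distance between masked labelled examples of length $n$.

**Lemma 1.** *Let $u,v$ be twins of weight $W$. Learning $\{L_u,L_v\}$ from any of the three masked sources needs at least $1/(6\,pol(W)\,\mathrm{dist}(u,v))$ examples.*

*Proof.* For informant and text, the laws of one example have variation distance at most $\mathrm{dist}(u,v)$. By Markov's inequality each language contains at least half of $\Sigma^W$. So a non-pause has probability at least $1/(2\,pol(W))$, and the pause-free texts have variation distance at most $2\,pol(W)\,\mathrm{dist}(u,v)$. Taking $s$ examples multiplies these bounds by at most $s$, and learning requires distance at least $1/3$. ∎

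## 3 Main Result

Let $H$ be the Hilbert space of real functions on $\Gamma^*$ with $\|f\|^2=\sum_y\nu(y)f(y)^2<\infty$. For $a\in\Sigma$ define an operator $B_a$ by
$$(B_af)(ay)=f(y),\qquad(B_af)(?y)=f(y)/q,$$
with $B_af$ zero on all other strings. For $g_a\in H$ with mean $\bar g=\frac1q\sum_ag_a$, splitting on the first symbol gives
$$\Bigl\|\sum_aB_ag_a\Bigr\|^2=\frac1q\sum_a\|g_a\|^2-\frac\varepsilon q\sum_a\|g_a-\bar g\|^2.\tag{2}$$
In particular $Z=\sum_aB_a$ is an isometry.

Write $B_\sigma=B_{\sigma_1}\cdots B_{\sigma_n}$ and $[X]=\sum_{\sigma\in X}B_\sigma$. For finite $X$, induction on the maximal length and (2) give
$$\|[X]\|\le\sqrt{\mu(X)}\qquad\text{if }X\text{ is prefix-free.}\tag{3}$$
For every infinite set $X$ to which we apply this notation, $\mu(X\cap\Sigma^t)$ decays exponentially in $t$. Then $\sum_t[X\cap\Sigma^t]$ converges absolutely in norm, (3) remains valid, and identities between power series in noncommuting letters carry over to operators.

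Let $F_w$ be the set of strings in $L_w$ with no proper prefix in $L_w$. Let $\widetilde F_w$ be the set of those with no proper suffix in $L_w$. Put
$$M_w=[F_w],\qquad\widetilde M_w=[\widetilde F_w],\qquad A_w=[\Sigma^*\setminus L_w].$$
By (3), $\|M_w\|\le1$. The factorizations $F_{uv}=F_uF_v$ and $L_w=F_w\Sigma^*=\Sigma^*\widetilde F_w$ are unambiguous, and $\Sigma^*=(1-\Sigma)^{-1}$ as a power series. Therefore
$$M_{uv}=M_uM_v,\qquad1-M_w=A_w(1-Z),\qquad(1-Z)M_w=\widetilde M_w(1-Z).\tag{4}$$

From now on all blocks are *unbordered*, meaning that two occurrences cannot overlap. Examples are $10^{c-1}$, $01^{c-1}$ and all single letters. For such a block $\widetilde F_\alpha=\alpha(\Sigma^*\setminus L_\alpha)$, so (4) gives
$$(1-Z)M_\alpha=B_\alpha(1-M_\alpha).\tag{5}$$

Call an operator $U$ *$\kappa$-averaged* if
$$\|f-Uf\|^2\le\kappa\,(\|f\|^2-\|Uf\|^2)\quad\text{for all }f.$$
Up to parametrization this is a standard notion (cf. [9]). By Cauchy–Schwarz, the product of a $\kappa$-averaged and a $\kappa'$-averaged operator is $(\kappa+\kappa')$-averaged. Also, the numbers $\|U^i(1-U)f\|^2$ are nonincreasing in $i$ and sum to at most $\kappa\|f\|^2$. Hence
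$$\|U^b(1-U)\|\le\sqrt{\kappa/b}.\tag{6}$$

The next lemma is where the masking takes effect.

**Lemma 2.** *If $|\alpha|=c$, then $M_\alpha$ is $\lceil2qc/\varepsilon\rceil$-averaged.*

*Proof.* Consider the string-matching automaton for $\alpha$, with states $0,\dots,c$ and transition function $\delta$. Its state is the length of the longest prefix of $\alpha$ that is a suffix of the input, and it stops in state $c$. Let $X_s$ be the set of inputs that take it from $s$ to its stop, and put $g_s=[X_s]f$. Then $g_c=f$, $g_0=M_\alpha f$, and $g_s=\sum_aB_ag_{\delta(s,a)}$ for $s<c$. By (2),
$$\frac1q\sum_a\|g_{\delta(s,a)}\|^2-\|g_s\|^2=\varepsilon V_s,$$
where $V_s$ is the variance of $g_{\delta(s,a)}$ for a uniform letter $a$. Sum this along a random run from $0$ to $c$ and take expectations. Every state is visited, so
$$\|f\|^2-\|M_\alpha f\|^2\ge\varepsilon\sum_{s<c}V_s.$$

From state $s$, one letter leads to $s+1$ and another to some $s'\le s$. Thus $\|g_{s+1}-g_{s'}\|^2\le2qV_s$. Following the links $s+1\to s'$ from $c$ down to $0$ uses each $s$ at most once. So $\|g_c-g_0\|^2\le2qc\sum_sV_s$. ∎

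We measure distances relative to a seminorm. Fix a set $\mathcal B$ of unbordered blocks, let all chains be over $\mathcal B$, and put
$$D(f)=\sup_w\|(1-Z)M_wf\|,$$
the empty chain included. Then $D(M_wf)\le D(f)\le2\|f\|$. By (1) and (3), $\|A_\alpha\|\le\sum_t\sqrt{\Pr(T_\alpha>t)}\le\mathrm{wt}(\alpha)$. Telescoping over the blocks and using (4), we get
$$\|(1-M_w)f\|\le\mathrm{wt}(w)\,D(f).\tag{7}$$
Let $\eta(u,v)$ and $d(u)$ be the least constants such that, for all $f$,
$$\|(M_u-M_v)f\|\le\eta(u,v)\,D(f),\qquad D(M_uf)\le d(u)\,\|f\|.$$
Clearly $d(u)\le2$, the function $\eta$ satisfies the triangle inequality, and $\eta(wuw',wvw')\le\eta(u,v)$.

**Lemma 3.** $\mathrm{dist}(u,v)\le2\eta(u,v)$.

*Proof.* Let $e$ be the indicator of the empty string and put $f=\sum_{t\le n}Z^te$. For $|y|=|\sigma|$, the value $(B_\sigma e)(y)$ is the conditional probability of $\sigma$ given $y$. So $(M_uf)(y)=\Pr(\sigma\in L_u\mid y)$ on $\Gamma^n$. By Cauchy–Schwarz, $\mathrm{dist}_n(u,v)\le\|(M_u-M_v)f\|$.

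By (4), $(1-Z)M_wf=\widetilde M_w(e-Z^{n+1}e)$. For fixed $j$, the functions $[\widetilde F_w\cap\Sigma^t]Z^je$ have disjoint supports. Thus $\|\widetilde M_wZ^je\|^2\le\mu(\widetilde F_w)=1$, and $D(f)\le2$. ∎

**Lemma 4.** *Let $u,v$ be twins, let $M_u$ be $\kappa$-averaged for an integer $\kappa\geq1$, and let $r\ge32$ be an integer. There are twins $u',v'$, each a concatenation of $2\kappa r^{13}+r^3$ factors from $\{u,v\}$, with*
$$\eta(u',v')\le r^6\,d(u)\,\eta(u,v)^2+2^{-r}\,\mathrm{wt}(u)\,\eta(u,v).$$

*Proof.* Put $N=r^3$, $b=\kappa N^4$, $U=M_u$, $E=M_v-M_u$ and $\eta=\eta(u,v)$.

There are at least $2^{N/2}$ sets of even integers in $[0,N)$. Their power sums of orders $0,\dots,r-1$ form at most $N^{r^2}<2^{N/2}$ vectors. So two distinct sets $I,J$ have the same power sums. With $s_i=1_I(i)-1_J(i)$, the polynomial $\sum s_ix^i$ is divisible by $(1-x)^r$. Each division by $1-x$ forms partial sums, so
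$$\sum_is_ix^iy^{N-1-i}=Q(x,y)\,\bigl((1-x)-(1-y)\bigr)^r,\tag{8}$$
where the absolute values of the coefficients of $Q$ sum to at most $N^{r+1}$.

Let $u'=u^{rb}w_0\cdots w_{N-1}u^{rb}$, where $w_i=v$ for $i\in I$ and $w_i=u$ otherwise. Define $v'$ likewise from $J$. Expanding by the first two occurrences of $E$ gives
$$M_{w_0\cdots w_{N-1}}=U^N+\sum_{i\in I}U^iEU^{N-1-i}+\sum_{\substack{i<j\\ i,j\in I}}U^iEU^{j-i-1}EM_{w_{j+1}\cdots w_{N-1}}.$$
The first term cancels in $M_{u'}-M_{v'}$.

In the last sum $j-i-1\ge1$, since $i$ and $j$ are even. Each of its terms, multiplied on both sides by $U^{rb}$ and applied to $f$, therefore has norm at most $\eta\cdot d(u)\cdot\eta\,D(f)$. There are at most $N^2=r^6$ such terms for $I$ and $J$ together.

By (8), the terms linear in $E$ form a combination, with total coefficient mass at most $2^rN^{r+1}$, of operators
$$U^{i+rb}(1-U)^j\,E\,U^{i'+rb}(1-U)^{r-j},\qquad0\le j\le r.$$
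By (6), $\|U^b(1-U)\|\le N^{-2}$. So the factor to the left of $E$ has norm at most $N^{-2j}$. For $j<r$, (7) gives
$$D\bigl(U^{i'+rb}(1-U)^{r-j}f\bigr)\le2N^{-2(r-j-1)}\,\mathrm{wt}(u)\,D(f).$$
For $j=r$ the left side is at most $D(f)$. The linear terms thus contribute at most
$$2^{r+1}N^{3-r}\,\mathrm{wt}(u)\,\eta\,D(f)\le2^{-r}\,\mathrm{wt}(u)\,\eta\,D(f).\qquad∎$$

Lemma 4 roughly squares both the distance and the length, which alone would give only a polynomial bound. The gain comes from the factor $d(u)$.

For the rest of this section, $\mathcal B$ is the set of unbordered blocks of length $c$, and $K=\lceil2qc/\varepsilon\rceil$. Constants may depend on $q$ and $c$, but not on $\varepsilon$.

**Lemma 5.** *If $u$ has $\ell\ge1$ blocks, then $d(u)=O(\sqrt K\,\ell^{-1/4})$.*

*Proof.* It suffices to show $\|(1-Z)M_w\|=O(\sqrt K\,n^{-1/4})$ for every chain $w=(\alpha_1,\dots,\alpha_n)$. Put $f_{n+1}=f$ and $f_i=M_{\alpha_i}f_{i+1}$. By Lemma 2, $\sum_i\|f_{i+1}-f_i\|^2\le K\|f\|^2$. By (5), some $i$ therefore satisfies
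$$\|(1-Z)f_i\|\le\|f_{i+1}-f_i\|\le\sqrt{K/n}\,\|f\|.$$
With $w'=(\alpha_1,\dots,\alpha_{i-1})$, (4) gives $(1-Z)M_wf=\widetilde M_{w'}(1-Z)f_i$.

The numbers $p_t=\mu(\widetilde F_{w'}\cap\Sigma^t)$ form the law of the waiting time for the mirror image of $w'$. This law has variance $O(n)$ by (1). Let $\bar t$ be its mean. By (3) and Cauchy–Schwarz,
$$\|\widetilde M_{w'}\|^2\le\Bigl(\sum_t\sqrt{p_t}\Bigr)^2\le\sum_tp_t\Bigl(1+\frac{(t-\bar t)^2}n\Bigr)\cdot\sum_t\Bigl(1+\frac{(t-\bar t)^2}n\Bigr)^{-1}=O(\sqrt n).\qquad∎$$

Write $g(m,\varepsilon)=\log\dfrac{\log m}{\log(2/\varepsilon)}$.

**Proposition 1.** *There is a constant $C$ such that, for all $m\ge2$ and $\varepsilon\in(0,1)$, some twins $u,v$ with $m$ blocks of length $c$ satisfy $\eta(u,v)\le m^{C-g(m,\varepsilon)/80}$.*

*Proof.* Let $t_0=\lceil C_0\log(2/\varepsilon)\rceil$ for a large constant $C_0$, and let $t_k=2^kt_0$. Let $u_0$ consist of $2^{t_0}$ blocks $10^{c-1}$. Obtain $v_0$ by changing the last block to $01^{c-1}$. By (7), $\eta(u_0,v_0)\le4cq^c$.

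Given $u_k,v_k$ with $\ell_k$ blocks, apply Lemma 4 with $\kappa=K\ell_k$ and $r=t_k^2$ to get $u_{k+1},v_{k+1}$. Then $\ell_k^2\le\ell_{k+1}\le3Kt_k^{26}\ell_k^2$, so
$$t_0\le2^{-k}\log\ell_k\le t_0+\sum_{j\ge0}2^{-j-1}\log(3Kt_j^{26})\le2t_0.$$
For large $C_0$ this gives $\mathrm{wt}(u_k)\le2^{3t_k}$ and, by Lemma 5, $d(u_k)\le2^{-t_k/8}$.

We claim that $\eta(u_k,v_k)\le2^{(1-k)t_k/20}$. This holds for $k=0$. If it holds for $k$, then
$$\eta(u_{k+1},v_{k+1})\le2^{-kt_k/10}\Bigl(t_k^{12}\,2^{-t_k/40}+2^{-t_k^2+3t_k+(k+1)t_k/20}\Bigr)\le2^{-kt_{k+1}/20},$$
as required.

If $\log m\ge2t_0$, take the largest $k$ with $2t_k\le\log m$, and extend $u_k,v_k$ by common blocks to length $m$. Since $t_k>\frac14\log m$, we have $k\ge g(m,\varepsilon)-O(1)$ and $\eta\le m^{1-k/80}$.

If $\log m<2t_0$, then $g(m,\varepsilon)\le O(1)$. Twins differing in one block then suffice for large $C$. ∎

Lemmas 1 and 3 and Proposition 1, with $W=2cq^cm$, give the main result.

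**Theorem 1.** *For every alphabet $\Sigma$ with $|\Sigma|\ge2$, every $c\ge1$ and every $pol$, there is a constant $C$ with the following property. For all $m\ge2$ and $\varepsilon\in(0,1)$, learning the languages in $\mathrm{REGPAT}_c$ with $m$ blocks from $\varepsilon$-masked text, pause-free text or informant needs at least*
$$m^{g(m,\varepsilon)/80-C}$$
*examples. This is $m^{\Omega(\log\log m)}$ for fixed $\varepsilon$, and superpolynomial whenever $\varepsilon=m^{-o(1)}$.*

## 4 Further Lower Bounds

One might suspect that the hard twins generate almost the same language, so that only exact learning is affected. The next theorem rules this out for $c=1$.

**Theorem 2.** *There are $\gamma,C>0$, depending only on $q$, such that the following holds for all large $m$ and all $\varepsilon\in(0,1)$. There are twins $u,v$ with $m$ blocks of length one, and a length $n\le2qm$, such that $L_u$ and $L_v$ differ on at least a fraction $\gamma$ of $\Sigma^n$, while*
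$$\mathrm{dist}(u,v)\le m^{C-\gamma g(m,\varepsilon)}.$$
*Hence achieving error below $\gamma/2$ on uniform strings of length $n$, with probability $2/3$ and with arbitrary hypotheses, needs at least $\frac13m^{\gamma g(m,\varepsilon)-C}$ masked labelled examples from that distribution.*

*Proof.* Take twins $\hat u,\hat v$ of length $\ell=\lfloor m^{1/4}\rfloor$ from Proposition 1, and set
$$u=\hat u\rho_1\hat u\rho_2\cdots\hat u\rho_h,\qquad v=\hat v\rho_1\hat v\rho_2\cdots\hat v\rho_h,\qquad h=\lfloor m/(2\ell)\rfloor.$$
The fillers $\rho_i$ are independent and uniformly random. They have length $\ell$, except that the last is lengthened to make the total $m$. For all fillers, $\eta(u,v)\le m\,\eta(\hat u,\hat v)$. Together with Lemma 3 and $\mathrm{dist}\le1$, this gives the bound on $\mathrm{dist}$.

Match $u$ and $v$ greedily against the same infinite uniform sequence. Let $J_t,J'_t$ count the letters matched by time $t$. Put $\Delta_t=J_t-J'_t$ and $\tau=\min(T_u,T_v)$. Call $t<\tau$ a *disagreement* if the awaited letters $u_{J_t+1}$ and $v_{J'_t+1}$ differ, and let $Y$ count the disagreements.

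At a disagreement, $\Delta$ changes by $+1$ or $-1$ with probability $1/q$ each. At other times it is constant. Therefore
$$\mathbb E\,\Delta_\tau^2=\tfrac2q\,\mathbb E\,Y\le\tfrac2q\,\mathbb E\,\tau\le2m.$$
Likewise, the expected number of disagreements with $\Delta_t=0$ equals $\frac q2\mathbb E|\Delta_\tau|=O(\sqrt m)$.

For $0\le j<m$, let $t_j$ be the first time with $\max(J_t,J'_t)=j$. If $\Delta_{t_j}=0$, the two matchings move together up to the next position where $u$ and $v$ differ. A disagreement with $\Delta=0$ occurs there. Except for at most $4\ell$ values of $j$, this position exists and is at most $2\ell$ ahead. So the expected number of $j$ with $\Delta_{t_j}=0$ is $O(\ell\sqrt m)=o(m)$.

Suppose instead that $\Delta_{t_j}\ne0$ and that position $j+1$ lies in a filler. The letter there has not influenced the run so far, and only the leading matching awaits it. So $t_j$ is a disagreement with conditional probability $1-1/q$. At least half of all positions lie in fillers, so $\mathbb E\,Y\ge m/5$ for large $m$. Fix fillers for which this inequality holds.

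Given the run up to $\tau$, the expectation of $|T_u-T_v|$ is $q|\Delta_\tau|$. Hence $\mathbb E(T_u-T_v)^2\ge m/2$. Each of $T_u,T_v$ is a sum of $m$ independent geometric variables, with mean $qm$ and fourth central moment $O(m^2)$.

Clip both to the integer interval $I$ with centre $qm$ and radius $\lceil a\sqrt m\rceil$, obtaining $\bar T_u,\bar T_v$. Clipping changes each by $O(m/a^2)$ in mean square. For a large constant $a$, therefore,
$$\frac m4\le\mathbb E(\bar T_u-\bar T_v)^2\le|I|\sum_{n\in I}\Pr(\text{exactly one of }T_u,T_v\text{ is at most }n).$$
Since $|I|^2=O(m)$, some summand is bounded below by a positive constant. It is the fraction of $\Sigma^n$ on which the languages differ. Finally, no hypothesis has error below $\gamma/2$ for both targets. ∎

We now let $\mathcal B$ contain unbordered blocks of all lengths. This can only increase $D$ and decrease $\eta$. In Proposition 1 the length was squared because $\kappa$ grew with the length. One long block removes this cost.

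**Lemma 6.** *If $\alpha=10^{c-1}$ and $q^c\ge2\,\mathrm{wt}(u)$, then $M_{u\alpha}$ is $4\lceil2qc/\varepsilon\rceil$-averaged.*

*Proof.* Partition $(\Sigma^*\setminus L_u)\alpha$ into sets $X_j$, $j\ge1$, according to the number $j$ of occurrences of $\alpha$. Each $X_j$ is prefix-free, and
$$\mu(X_1)\le q^{-c}\,\mathbb E\,T_u\le1/4.$$
Occurrences of $\alpha$ do not overlap, and substrings of strings outside $L_u$ are outside $L_u$. So $X_j\subseteq X_1^j$, and (3) gives $\|A_uB_\alpha\|\le\sum_j2^{-j}=1$.

By (4) and (5),
$$1-M_uM_\alpha=(1+A_uB_\alpha)(1-M_\alpha).$$
The claim follows from Lemma 2 and $\|M_uM_\alpha f\|\le\|M_\alpha f\|$. ∎

**Theorem 3.** *Fix $\Sigma$, $pol$ and $\varepsilon\in(0,1)$. Learning the regular patterns with at most $2^c$ blocks, of possibly different lengths at most $c$, from any of the three $\varepsilon$-masked sources needs $\exp(\exp(\Omega(\sqrt c)))$ examples as $c\to\infty$.*

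*Proof.* Call twins *$r$-close* if $\eta\le2^{-r}$ and their weight $W$ is at most $2^{r/10}$. Proposition 1, with blocks of length one, provides $r$-close twins for arbitrarily large integers $r$.

Given $r$-close twins, append to both the shortest block permitted by Lemma 6. Its length is $O(r)$. The weight becomes $O(rW)$, the operators become $O(r)$-averaged, and $\eta$ does not increase. For large $r$, Lemma 4 now yields twins of weight at most $r^{16}W$ with
$$\eta\le\bigl(2r^6+O(rW)\bigr)2^{-2r}\le2^{-\lceil3r/2\rceil}.$$
These twins are $\lceil3r/2\rceil$-close.

Starting from one fixed pair, $k$ rounds give weight $2^{O(k^2)}$ and $\eta\le2^{-(3/2)^k}$. Choose $k=\Omega(\sqrt c)$ so that the weight is at most $2^c$. Then there are at most $2^c$ blocks, each of length at most $c$. Apply Lemmas 1 and 3. ∎

## 5 An Upper Bound

We show that for $c=1$ and fixed $\varepsilon$, Theorem 1 cannot be improved beyond quasipolynomial growth. The strategy is that of [6]: move outward from the first difference, using products of two or three statistics and a linearity test in the style of [4]. We prove the form that we need and then transfer it to masked examples.

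Let $m$ be large and let $u,v\in\Sigma^m$ be distinct. Number their positions so that the first difference is at $0$. Call a complex number $s$ *$K$-tame* if
$$\operatorname{Re}s\ge0,\qquad|\operatorname{Im}s|\le K,\qquad(\operatorname{Im}s)^2\le K\operatorname{Re}s.$$
The sum of a $K$-tame and a $K'$-tame number is $(K+K')$-tame.

A *$(k,K)$-statistic* consists of letters $b_1,\dots,b_l$, with $1\le l\le k$, and $K$-tame numbers $s_1,\dots,s_{l-1}$. For $w\in\{u,v\}$ it defines
$$a_w(p)=\sum_{i_1<\dots<i_l=p}\ \prod_{j\le l}\mathbf 1[w_{i_j}=b_j]\prod_{j<l}e^{-s_j(i_{j+1}-i_j)},\qquad G(s)=\sum_p\bigl(a_u(p)-a_v(p)\bigr)e^{-sp}.$$
Note that $\sum_p|a_w(p)|\le m^k$ and that only $p\ge0$ contributes to $G$. The statistic is *$\ell$-visible at scale $R$* if $|G(s)|\ge e^{-\ell}$ for some $s$ with $\operatorname{Re}s=1/R$ and $|\operatorname{Im}s|\le13/R$.

**Lemma 7.** *There is an absolute constant $C\ge3$ with the following property. Let $128\le R\le m$ and $\ell\ge k\ln m$. If a $(k,K)$-statistic is $\ell$-visible at scale $R$, then some $(3k,3K+8/\sqrt R)$-statistic is $C\ell$-visible at scale $R'=R^{3/2}$.*

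*Proof.* Let $\ell'=C_2\ell$ for a large constant $C_2$, and suppose that no such statistic is $8\ell'$-visible at scale $R'$. Put
$$V=R'\sqrt{\ell'},\qquad h(p)=e^{-p^2/(2V^2)},\qquad\hat a_w(\theta)=\sum_pa_w(p)h(p)e^{-i\theta p}.$$
Let $\xi,\xi_1,\xi_2,\xi_3$ be independent centred Gaussians of variance $V^{-2}$.

*Step 1: the transforms differ at most low frequencies.* Put $\Phi(s)=\sum_p(a_u-a_v)(p)h(p)e^{-sp}$, so that $|\Phi|\le2e^\ell$ on $\operatorname{Re}s\ge0$. Let $s_0$ witness visibility. Then
$$\mathbb E\bigl[\Phi(s_0-\xi);\,|\xi|\le\tfrac1{2R}\bigr]=\sum_{p\ge0}(a_u-a_v)(p)\,e^{-s_0p}\,\Pr\bigl(|\xi+p/V^2|\le\tfrac1{2R}\bigr).$$
Splitting the sum at $p=V^2/(4R)$ shows that it differs from $G(s_0)$ by at most $4e^{\ell-V^2/(32R^2)}\le e^{-\ell}/2$. So $|\Phi|\ge e^{-\ell}/2$ at some point within $1/(2R)$ of $s_0$.

The Poisson kernel of the right half-plane at this point is $\Omega(R)$ on $\{i\theta:|\theta|\le1/R\}$. Since $\ln|\Phi|$ is subharmonic and bounded above, there is an absolute constant $C_1$, independent of $C_2$, such that
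$$|\hat a_u(\theta)-\hat a_v(\theta)|\ge e^{-C_1\ell}\tag{9}$$
on $[-1/R,1/R]$ outside a set of measure less than $1/(3R)$. Call the points of this interval that satisfy (9) *good*.

*Step 2: their products agree.* Let $P_w$ be either $|\hat a_w(\theta_1)|^2$ or $\hat a_w(\theta_1)\hat a_w(\theta_2)\overline{\hat a_w(\theta_3)}$. Here $|\theta_j|\le1/R$, and in the second case $|\theta_1+\theta_2-\theta_3|\le1/R'$. We claim that
$$|P_u-P_v|\le e^{-2\ell'}.\tag{10}$$

Conjugation preserves tameness. So $P_w$ is a product of $n\in\{2,3\}$ transforms of $(k,K)$-statistics, at frequencies $\omega_j$ with $|\omega_j|\le1/R$ and $|\sum\omega_j|\le1/R'$. Expand it and group the terms by the relative order of all indices, ties included. There are at most $8^{3k}$ groups, and those demanding two different letters at one position vanish.

Within a group, let $p_1,\dots,p_n$ be the last indices of the factors, numbered so that $p_n$ is largest. Use the identity
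$$h(p)=e^{\rho^2V^2/2}\,\mathbb E\bigl[e^{i\xi\rho V^2}e^{-(\rho+i\xi)p}\bigr],$$
with $\rho=-1/R'$ for $j<n$ and $\rho=n/R'$ for $j=n$. It expresses $\prod_jh(p_j)e^{-i\omega_jp_j}$ as the expectation of
$$e^{-sp_n}\prod_{j<n}e^{-(1/R'-i(\omega_j+\xi_j))(p_n-p_j)},\qquad s=\frac1{R'}+i\sum_j(\omega_j+\xi_j),$$
times a factor of modulus at most $e^{11\ell'/2}$ that does not depend on the indices.

Summing over the group and subtracting the results for $u$ and $v$ gives $G'(s)$ for a new statistic with at most $3k$ letters. We always have $|G'(s)|\le2m^{3k}$. Except with probability $6e^{-8\ell'}$, all $|\xi_j|\le4/R'$. In that case each new exponent is $4/\sqrt R$-tame and $|\operatorname{Im}s|\le13/R'$, so $|G'(s)|<e^{-8\ell'}$ by assumption. Thus
$$|P_u-P_v|\le8^{3k}(1+12m^{3k})e^{-5\ell'/2},$$
which proves (10) for large $C_2$.

*Step 3: a contradiction.* For good $\theta$, (9) and (10) show that $|\hat a_u(\theta)|$ and $|\hat a_v(\theta)|$ lie in $[e^{-C_1\ell}/3,\,e^\ell]$ and differ by at most $e^{-\ell'}$. So the phase $\varphi(\theta)=\arg(\hat a_u(\theta)/\hat a_v(\theta))$ has distance at least $e^{-(C_1+1)\ell}/2$ from $0$ modulo $2\pi$.

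For good $\theta_1,\theta_2,\theta_3$ with $|\theta_1+\theta_2-\theta_3|\le1/R'$, and for large $C_2$, (10) also gives
$$\varphi(\theta_1)+\varphi(\theta_2)\equiv\varphi(\theta_3)\pmod{2\pi}\quad\text{up to an error of }e^{-\ell'}.\tag{11}$$

Choose a good $t_0$ with $|t_0|\le1/(2R)$. Move monotonically through $t_0,t_1,\dots,t_N=0$ in $N\le m$ steps of size at most $1/R'$. Successively choose $\theta_j\in[-\frac1{2R},\frac1{2R}]$ such that $\theta_j$, $\theta_j+t_j$ and, for $j\ge1$, $\theta_{j-1}-\theta_j$ are good. This is possible because each condition excludes measure less than $1/(3R)$.

Put $\psi_j=\varphi(\theta_j+t_j)-\varphi(\theta_j)$. Applying (11) twice with first argument $\theta_{j-1}-\theta_j$ shows that $\psi_{j-1}$ and $\psi_j$ are within $2e^{-\ell'}$ modulo $2\pi$. Also $\psi_N=0$, and $\psi_0$ is within $e^{-\ell'}$ of $\varphi(t_0)$. So $\varphi(t_0)$ is within $(2m+1)e^{-\ell'}$ of $0$. For large $C_2$ this contradicts the lower bound above. ∎

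**Theorem 4.** *Fix $\Sigma$, $pol$ and $\varepsilon\in(0,1)$. A learner that knows these and $m$ can learn the languages in $\mathrm{REGPAT}_1$ with $m$ blocks from $\exp((\log m)^{O(1)})$ examples, for each of the three $\varepsilon$-masked sources.*

*Proof.* Start with $R_0=\lceil\ln m\rceil^8$ and the $(1,0)$-statistic given by the letter of $u$ at position $0$. Its function $G$ is a polynomial in $e^{-s}$ with constant term $1$. So is $\prod_{j<R_0}G(s+2\pi ij/R_0)$, which therefore has modulus at least $1$ somewhere on $\operatorname{Re}s=1/R_0$. Each factor has modulus at most $m$, and one is evaluated at imaginary part within $\pi/R_0$ of $0$ modulo $2\pi$. Hence the statistic is $(R_0\ln m)$-visible at scale $R_0$.

Apply Lemma 7 until the scale is at least $m$. This takes $J\le1+\log_{3/2}\ln m$ rounds. We obtain a $(k,K)$-statistic with $k=3^J$ and $K\le4\cdot3^J/\sqrt{R_0}=o(1)$. We also obtain an $o(1)$-tame $s$ with $\operatorname{Re}s\le1/m$ and $|G(s)|\ge\exp(-(\log m)^{O(1)})$.

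Put
$$\lambda_0=e^{-s-1/m},\qquad\lambda_j=e^{-s_j-s-1/m}\quad(0<j<l),\qquad\lambda_l=e^{-1/m}.$$
For $a\in\Sigma$, let $Y_a$ be the bidiagonal matrix with diagonal $\lambda_0,\dots,\lambda_l$ and entries $\lambda_{j-1}\mathbf 1[a=b_j]$ at $(j-1,j)$. Write $Y_w$ for the product along $w$. Expanding the product shows that the $(0,l)$ entry of $Y_u-Y_v$ has modulus at least $e^{-2}|G(s)|$.

Each $\lambda_j$ equals $e^{-z}$ for a $1$-tame $z$ with $\operatorname{Re}z\ge1/m$. Since $\cos x\ge e^{-x^2}$ on $[-1,1]$, the number $\lambda_j/(1-\lambda_j)=1/(e^z-1)$ has nonnegative real part. Its modulus is at most $m$. Define
$$S=\sum_aY_a(1-Y_a)^{-1},\qquad C_a=(1+S)^{-1}Y_a(1-Y_a)^{-1}.$$
The matrices $qC_a$ and $(1+S)^{-1}$ are upper triangular with entries bounded by $m^{O(k^2)}$. The diagonal entries $S_{jj}/(1+S_{jj})$ of $qC_a$ do not depend on $a$, and have modulus at most $\zeta=(1-(1+qm)^{-2})^{1/2}$.

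Let $C_\sigma$ be the product along $\sigma\in\Sigma^n$. Each entry of $q^nC_\sigma$ is a sum of at most $(n+1)^k$ terms. Each term depends on at most $k$ letters of $\sigma$ and is bounded by $m^{O(k^3)}\zeta^{n-k}$. In particular, the series below converge absolutely.

We have $1-\sum_aC_a=(1+S)^{-1}$, and hence
$$\sum_{\sigma\in F_a}C_\sigma=\Bigl(1-\sum_{b\ne a}C_b\Bigr)^{-1}C_a=Y_a.$$
Since $L_w=F_w\Sigma^*$, it follows that
$$Y_u-Y_v=\sum_n\mathbb E_{\sigma\in\Sigma^n}\bigl[(L_u(\sigma)-L_v(\sigma))\,q^nC_\sigma\bigr](1+S)^{-1}.$$
A function of at most $k$ letters that is bounded by $1$ has an unbiased estimator from the masked string that is bounded by $(1-\varepsilon)^{-k}$. So its correlation with $L_u-L_v$ is at most $(1-\varepsilon)^{-k}\mathrm{dist}_n(u,v)$. Summing over $n$ gives $|G(s)|\le m^{O(k^3)}\mathrm{dist}(u,v)$. Therefore
$$\mathrm{dist}(u,v)\ge\exp(-(\log m)^{O(1)}).$$

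By Markov's inequality $\mathrm{dist}_n\le2qm/n$, so the supremum is attained at a quasipolynomially bounded $n$. For each source, the laws for $u$ and $v$ have variation distance at least $\mathrm{dist}_n/(2\,pol(n))$. For pause-free text this uses that $T_w$ has the same law for all $w\in\Sigma^m$, so the normalizing constants agree.

Thus any two of the $q^m$ candidates are separated by an event whose probabilities differ by at least $\Delta=\exp(-(\log m)^{O(1)})$. By Hoeffding's inequality, $O(m/\Delta^2)$ examples estimate all these probabilities to within $\Delta/3$ with probability at least $2/3$. The target is then the only candidate that matches all estimates to this accuracy. ∎

## 6 Conclusion

The polynomial sample bound of [7] does not extend to unreadable letters at any fixed rate, or even at any rate $m^{-o(1)}$. For $c=1$, a fixed rate and known parameters, the number of examples needed lies between $m^{\Omega(\log\log m)}$ and $\exp((\log m)^{O(1)})$. With unequal block lengths it is not even quasipolynomial in $m|\Sigma|^c$.

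We have not closed the gap for $c=1$. Our upper bound counts examples only and does not cover $c>1$. We also leave open whether polynomially many examples suffice for $\varepsilon=m^{-a}$ with small fixed $a>0$. By Theorem 1, the degree of such a polynomial would have to be at least $\frac1{80}\log(1/a)-O(1)$.
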